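# The Generalized BIC along a Growing Sample: Strong Laws for Singular Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized BIC of a singular model is governed by a real log canonical threshold, which Lin computed from a fiber ideal for models factoring through regular models. For random data, its error is known to be bounded in probability. We determine how large the error becomes along a single growing sample. When centered at the true likelihood, the error obeys an exact integral test and a Gumbel law that depend only on the learning coefficient. When centered at the maximum likelihood, it is almost surely $o(\log\log N)$ if and only if every tangent direction of the model attains the threshold.

## 1 Introduction

Let $Z_N$ be the marginal likelihood of $N$ observations and $L_0$ their maximum likelihood. The Bayesian Information Criterion (BIC) of Schwarz [15] approximates $-\log Z_N$ by $-\log L_0+\frac d2\log N$ in a regular model of dimension $d$. For singular models, Watanabe [19] found the replacement

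$$-\log L_0+\lambda\log N-(\theta-1)\log_2N, \tag{1}$$

where $(\lambda,\theta)$ is the real log canonical threshold (RLCT) of the Kullback–Leibler distance $K$. Throughout, $\log_2=\log\log$ and $\log_3=\log\log\log$.

Lin [11, Thm 3.2] considered models that factor through a regular model by a map $u(\omega)$. He showed that if the maximum likelihood estimate $\hat u$ of the regular model lies in the image of $u$, then (1) holds with $(2\lambda,\theta)$ the RLCT of the fiber ideal $\langle u(\omega)-\hat u\rangle$. His theorem concerns a deterministic Laplace integral, in which $\hat u$ stays fixed while $N$ grows.

In an actual sample, $\hat u$ moves and need not lie in the model. Suppose the data come from a density $q$ in the model, put $L_q=\prod_{i\le N}q(x_i)$, and define the error $R_N$ by

$$-\log Z_N=-\log L_q+\lambda\log N-(\theta-1)\log_2N-\log A-R_N, \tag{2}$$

where $A$ is the volume constant in (3) below. Watanabe [19, Ch. 6] proved that $R_N$ converges in law, and the singular BIC of Drton and Plummer [3] rests on this theorem. Recent work gives nonasymptotic bounds [18] and higher-order expansions of posterior averages in particular models [8]. These results treat one sample size at a time. To our knowledge, the almost sure size of the error in singular models has not been determined.

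In this paper, we show that for every positive nondecreasing sequence $b_N$, almost surely,

$$R_N>b_N\ \text{ infinitely often}\quad\Longleftrightarrow\quad\sum_N\frac{b_N^{\lambda}e^{-b_N}}{N}=\infty ,$$

and that

$$\Pr\Big(\max_{2\le n\le N}R_n\le\log_2N+\lambda\log_3N+x\Big)\longrightarrow\exp(-\lambda e^{-x}).$$

The limit law of $R_N$ depends on the geometry of the model, but these two laws depend only on $\lambda$. We prove them for models factoring through regular models, and also for Watanabe's general analytic models, with only second moments.

We then return to (1), which is centered at $L_0$. For factoring models there are two possibilities. Either its error is almost surely $O(\log_3N)$, or the error is infinitely often of order $\log_2N$, the order of the last term of (1). A condition on the tangent cone decides which occurs. We finish with exponential families, including a Bayes factor that tends to infinity in probability and almost surely has lower limit zero.

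For Gaussian sums, the two laws reduce to the Kolmogorov–Erdős test [4] and the Darling–Erdős theorem [2, 7]. Computing crossing probabilities by changing to a mixture measure is an idea from sequential analysis, due to Robbins and Siegmund [14] and Lai and Siegmund [9]. Dividing the log likelihood ratio by a monomial after resolution of singularities is Watanabe's device. Laws of the iterated logarithm for the maximized likelihood in nonidentifiable models were proved by Gassiat and van Handel [5].

## 2 Asymptotics of Perturbed Laplace Integrals

In this section, we collect the deterministic estimates. Let $\Omega\subset\mathbb R^d$ be compact and cut out by finitely many analytic inequalities. The prior is a probability measure $d\Pi=\varphi\,d\omega$, where $\varphi$ is a nonnegative analytic function times a positive smooth function. The letters $c,C$ denote positive constants that may change.

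For an analytic $H\ge0$, the pair $\mathrm{RLCT}_\Omega(H;\varphi)$ consists of the smallest pole of $\int_\Omega H^{-z}d\Pi$ and its multiplicity. The RLCT of an ideal $\langle f_1,\dots,f_k\rangle$ is defined in the same way with $(\sum f_i^2)^{1/2}$ in place of $H$. The standard Laplace asymptotics have the following equivalent volume form.

**Theorem 2.1** ([12], [19, Chs. 4, 7]). *Let $\Omega'\subset\Omega$ be compact and cut out by finitely many analytic inequalities, and let $H\ge0$ be analytic. Then $\Pi\{\omega\in\Omega':0<H\le t\}$ either vanishes for small $t$, or is asymptotic to $A't^{\lambda'}(\log 1/t)^{\theta'-1}$ as $t\to0$, where $A'>0$ and $(\lambda',\theta')=\mathrm{RLCT}_{\Omega'}(H;\varphi)$.*

Now let $K\ge0$ be measurable, with

$$V(t):=\Pi\{K\le t\}\sim At^\lambda(\log1/t)^{\theta-1},\qquad A,\lambda>0,\quad\theta\ge1. \tag{3}$$

Put $v_n=An^{-\lambda}(\log n)^{\theta-1}$ for real $n>1$. For large $n$, this function decreases, and

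$$V(s/n)\le Cs^\lambda v_n\quad(s\ge1),\qquad V(s/n)\ge cs^\lambda v_n\quad(0<s\le1). \tag{4}$$

**Lemma 2.2.** *Write $\rho=\sqrt{2nK}$. For large $n$, all $y\ge1$ and all $z\ge4y$:*

(a) $\int e^{-\rho^2/2+y\rho}\,d\Pi\le Cy^{2\lambda}e^{y^2/2}v_n$;

(b) $\int_{\rho\ge z}e^{-\rho^2/2+y\rho}\,d\Pi\le Ce^{-z^2/8}v_n$;

(c) $\int_{\rho\le1/y}e^{-\rho^2/2-y\rho}\,d\Pi\ge cy^{-2\lambda}v_n$.

*Proof.* In (b), the exponent is at most $-z^2/8-\rho^2/8$, and $\int e^{-\rho^2/8}d\Pi\le Cv_n$ by (4). For (a), bound the integrand by $e^{y^2/2}$ on $\{\rho\le4y\}$ and use (b) elsewhere. In (c), the integrand is at least $e^{-3/2}$, and (4) applies. □

## 3 Fluctuations of the Marginal Likelihood

In this section, we prove the main theorem. The observations $x_1,x_2,\dots$ are independent with density $q$, and $Q$ is their joint law. We write $P_\omega$ for their law under the model density $p_\omega$. Norms and inner products without a subscript are those of $L^2(q)$. Put

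$$f_\omega=\log\frac{p_\omega}{q},\qquad \ell_n(\omega)=\sum_{i\le n}f_\omega(x_i),\qquad K=-\mathbb E_qf_\omega,\qquad r=\sqrt{2K},\qquad a_\omega=\frac{f_\omega}{r}.$$

We assume that $q$ lies in the model, that $\Pi\{K=0\}=0$, and that $\Pi\{K\le t\}>0$ for all $t>0$. The model belongs to one of two classes.

**(F) Factoring models.** Here $p_\omega=p(\cdot|u(\omega))$, where $u:\Omega\to U$ is analytic and $U\subset\mathbb R^k$ is compact. The family $p(x|u)$ is identifiable and continuous in $u$, with $\mathbb E_q\sup_u\log^+(p(\cdot|u)/q)<\infty$. We have $q=p(\cdot|u_0)$ for an interior point $u_0$ with positive definite Fisher information.

On a ball $U_0$ about $u_0$, the densities have a common support, and $\log p(x|u)$ is $C^2$ with first and second derivatives bounded by $M_0(x)\ge1$. Finally, $\int M_0^2\bar p<\infty$ for $\bar p=\sup_{U_0}p(\cdot|u)$. We set $h_\omega=(u(\omega)-u_0)\cdot\nabla\log p(\cdot|u_0)$.

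**(W) Analytic models**, as in [19, Ch. 6] with moment index $2$. The densities have a common support. The function $f_\omega(x)$ extends holomorphically to a fixed complex neighborhood of $\Omega$, where it is bounded by $M_0(x)$. For some $\varepsilon>0$, we have $\int M_0^2\bar p<\infty$ with $\bar p=\sup_{K\le\varepsilon}p_\omega$. Since $\bar p\le qe^{M_0}$, we may take $M_0\ge1$. We set $h_\omega=f_\omega$.

**Proposition 3.1.** *Let $\varepsilon_0$ be small and $\Omega_0=\{0<K<\varepsilon_0\}$. In both classes:*

(a) *The functions $a_\omega$, $\omega\in\Omega_0$, belong to a family $\mathcal A=\{a_s\}$ indexed by a compact Euclidean set, with $|a_s|\le M$ and $|a_s-a_{s'}|\le M|s-s'|$, where $M=CM_0\ge1$.*

(b) *As $K(\omega)\to0$, we have $K\sim\frac12\|h_\omega\|^2$ and $a_\omega-h_\omega/\|h_\omega\|\to0$ in $L^2(q)$. Uniformly in $a\in\mathcal A$,*

$$\mathbb E_\omega a-\mathbb E_qa=r\,(\langle a,a_\omega\rangle+o(1)).$$

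(c) *Almost surely, $\limsup_n\sup_{K\ge\varepsilon_0}\ell_n/n<0$.*

*Proof.* By compactness and lower semicontinuity of $K$, the condition $K\to0$ implies $\|h_\omega\|\to0$. The converse is immediate in both classes.

In class (F), write $u-u_0=te$ with $t\ge0$ and $|e|=1$. Then

$$f_\omega=t\int_0^1e\cdot\nabla\log p(\cdot|u_0+zte)\,dz.$$

The integral is bounded by $CM_0$ and is $CM_0$-Lipschitz in $(t,e)$. Also $t\asymp\|h_\omega\|$ and $\|f_\omega-h_\omega\|=O(t^2)$.

In class (W), resolve the analytic function $\|f_\omega\|^2$ by Hironaka's theorem [6]. In a chart $\pi$, we get $\|f_{\pi(w)}\|\asymp|w^\alpha|$. Hence the Taylor coefficients of $f_{\pi(w)}$ at monomials not divisible by $w^\alpha$ vanish in $L^2(q)$. Outside a null set of $x$, the quotient $f_{\pi(w)}(x)/w^\alpha$ is therefore holomorphic. By Cauchy's estimates, it and its gradient are bounded by $CM_0$ on a smaller polydisc. Finitely many such charts suffice, by properness.

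In both cases $f_\omega/\|h_\omega\|$ is a bounded multiple of a member of a Lipschitz family. In particular, $|f_\omega|\le C\|h_\omega\|M_0$. Taylor's formula gives functions $\vartheta,\vartheta'$ with values in $[0,1]$ such that

$$K=\int(e^{f_\omega}-1-f_\omega)q=\tfrac12\int f_\omega^2e^{\vartheta f_\omega}q,\qquad p_\omega-q=f_\omega e^{\vartheta'f_\omega}q .$$

For either function, $|e^{\vartheta f_\omega}-1|q\le\min\{\bar p,(e^{C\|h_\omega\|M_0}-1)q\}$. Dominated convergence in the first identity gives $K\sim\frac12\|h_\omega\|^2$. Adding the bounded multiplier as another parameter proves (a). Dominated convergence in the second identity completes (b).

In class (W), part (c) follows from the uniform law of large numbers. In class (F), we use Wald's argument [17]. Each $u\ne u_0$ has a neighborhood on which $\mathbb E_q\sup\log(p/q)<0$, and finitely many of these cover the complement of a small ball about $u_0$. □

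By (b) and Theorem 2.1, the volume formula (3) holds. In class (W), $(\lambda,\theta)$ is the RLCT of $K$. In class (F),

$$(2\lambda,\theta)=\mathrm{RLCT}_\Omega(\langle u(\omega)-u_0\rangle;\varphi),$$

as in [11]. Definition (2) now reads $R_n=\log\big(v_n^{-1}\int e^{\ell_n}d\Pi\big)$.

Let $G_n(a)=\sum_{i\le n}(a(x_i)-\mathbb E_qa)$, and define $G_n^\omega$ likewise with $\mathbb E_\omega$. Write $\|\cdot\|_\infty$ for the supremum over $\mathcal A$. We use two standard facts about Lipschitz families with a square-integrable envelope.

- The maximal inequality [16, Thm 2.14.1] gives $\mathbb E_\omega\|G_n^\omega\|_\infty^2\le Cn$, uniformly on $\Omega_0$, and likewise under $Q$.
- The compact law of the iterated logarithm holds [10, Chs. 8, 10, 14]. Almost surely, $G_n/\sqrt{2n\log_2n}$ is relatively compact for $\|\cdot\|_\infty$. Its limit points are exactly the maps $a\mapsto\langle g,a\rangle$ with $g\in\mathcal B:=\{g:\mathbb E_qg=0,\ \|g\|\le1\}$.

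In particular, there is a nonrandom $C_1$ such that, almost surely, for large $n$,

$$\max_{m\le n}\|G_m\|_\infty\le C_1\sqrt{n\log_2n}. \tag{5}$$

On $\Omega_0$ we have the identity

$$\ell_n(\omega)=-\rho^2/2+\rho\,G_n(a_\omega)/\sqrt n,\qquad\rho=r\sqrt n. \tag{6}$$

Lemma 2.2(c) now shows that, almost surely, for large $n$,

$$R_n\ge-\lambda\log_3n-C. \tag{7}$$

By Proposition 3.1(c), restricting $\Pi$ to $\Omega_0$ changes $R_n$ by $o(1)$ almost surely. This affects none of our theorems, so **from now on $\Pi$ is restricted to $\Omega_0$**, without renormalization. Lemma 2.2 with $y=1+\|G_n\|_\infty/\sqrt n$ also recovers the known bound $R_n=O_p(1)$.

We next estimate the probability that $R_n$ crosses a high level $b$ at some integer $n$ in an interval $J=[n_1,n_2]$. We assume

$$b\to\infty,\qquad\log n_1\ge b^2,\qquad1\le T:=\log(n_2/n_1)\le b^{2/3}, \tag{8}$$

and all estimates are uniform in such $J$. Write $R_n^B$ for $R_n$ with the integral restricted to $B$.

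Call $n$ *calm* for $\omega$ if $\|G_n^\omega\|_\infty^2\le nb^{5/6}$. Doob's inequality on the $O(T)$ dyadic pieces of $J$ gives

$$P_\omega(\text{all }n\in J\text{ are calm})\ge1-CTb^{-5/6}=1-o(1). \tag{9}$$

The family $\mathcal A$ is totally bounded in $L^2(q)$. So each shell $\{e^{-j-1}<K\le e^{-j}\}$ can be split into at most $\sqrt b$ measurable cells, within which $\|a_\omega-a_{\omega'}\|=o(1)$ and $r(\omega')/r(\omega)=1+o(1)$. Call $\omega$ *typical* if its cell has mass at least $V(e^{-j})/b$. The atypical points of the shell have total mass at most $V(e^{-j})/\sqrt b$.

**Lemma 3.2.** *Assume (8). Let $n\in J$ be calm for $\omega$, with $nK(\omega)=O(b)$.*

(a) $R_n\le nK(\omega)+o(b)$.

(b) *If $nK(\omega)\ge b/2$, $\omega$ is typical and $B$ contains its cell, then $R_n^B\ge nK(\omega)-o(b)$.*

(c) *If $nK(\omega)\ge b/2$ and $B=\{\omega':r(\omega')\le C_2r(\omega)\}$ for a sufficiently large constant $C_2$, then $e^{R_n}\le e^{R_n^B}+1$.*

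*Proof.* Let $\rho,\rho'$ correspond to $\omega,\omega'$. By (6) and Proposition 3.1(b), uniformly in $\omega'\in\Omega_0$,

$$\ell_n(\omega')=-\rho'^2/2+\rho'\big(\rho\langle a_\omega,a_{\omega'}\rangle+o(\sqrt b)\big).$$

The inner product is bounded, and it is at most $1+o(1)$ where $\rho'\le b$. Apply Lemma 2.2(a) there, with $y=\rho+o(\sqrt b)$, and Lemma 2.2(b) elsewhere. This gives (a).

On the cell of $\omega$, we have $\ell_n=\rho^2/2+o(b)$. The cell has mass at least $V(1/n)/b$, which gives (b). Part (c) is Lemma 2.2(b) with $y=C\rho$. □

**Proposition 3.3.** *Assume (8) and $T\to\infty$. For each fixed $C_*\ge1$,*

$$Q(\exists n\in J:R_n>b)\ge(1-o(1))\,\lambda Tb^\lambda e^{-b}, \tag{10}$$

$$Q(\exists n\in J:R_n>b,\ \|G_n\|_\infty^2\le C_*nb)\le(1+o(1))\,\lambda Tb^\lambda e^{-b}. \tag{11}$$

*Proof.* On the first $n$ observations, the measure $\int_BP_\omega\,d\Pi$ has density $v_ne^{R_n^B}$ with respect to $Q$. Hence, for any stopping time $\tau$ with values in $J\cup\{\infty\}$ and any $B$ of positive mass,

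$$Q(\tau<\infty)=\int_B\mathbb E_\omega\big[e^{-R^B_\tau}v_\tau^{-1};\ \tau<\infty\big]\,d\Pi(\omega). \tag{12}$$

Put $n_\omega=b/K(\omega)$. Uniformly for $b/t\in[n_1,2n_2]$, both $V(t)$ and $b^\lambda v_{b/t}$ are asymptotic to $At^\lambda(\log n_1)^{\theta-1}$. Integrating $t^{-\lambda}dV(t)$ by parts, we obtain for $n_1\le y_1<y_2\le2n_2$

$$\int_{y_1\le n_\omega\le y_2}\frac{d\Pi}{v_{n_\omega}}=b^\lambda\Big((\lambda+o(1))\log\frac{y_2}{y_1}+o(1)\Big). \tag{13}$$

Atypical points contribute $O(Tb^{\lambda-1/2})$ to this integral, since it involves $O(T)$ shells.

*Step 1: the upper bound.* First let $T=T_0\ge1$ be fixed. Take $B=\{K\le e^{-j}\}$, with $e^{-j}$ between $8C_*b/n_1$ and $8eC_*b/n_1$. By (6) and Lemma 2.2(b), the event in (11) forces $e^{R_n^B}>e^b-1$ for some $n\in J$. Let $\tau$ be the first such $n$. By (12),

$$(e^b-1)\,Q(\tau<\infty)\le\int_B\mathbb E_\omega[v_\tau^{-1};\tau<\infty]\,d\Pi .$$

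Since $\Pi(B)/v_{n_2}=O(b^\lambda)$, the exceptional event in (9) contributes $o(b^\lambda)$. So do the atypical points with $n_\omega\le2n_2$.

Suppose all times are calm. If $n_\omega>2n_2$, then $\tau=\infty$ by Lemma 3.2(a). For the remaining typical $\omega$, Lemma 3.2(b) shows that a finite $\tau$ is at most $(1+o(1))\max(n_1,n_\omega)$. By (13), the integral is therefore at most

$$\big((8eC_*)^\lambda+\lambda(T_0+\log2)+o(1)\big)b^\lambda .$$

For $T\to\infty$, cover $J$ by $\lceil T/T_0\rceil$ such intervals and add the bounds. As $T_0$ is arbitrary, (11) follows.

*Step 2: the crossing time.* Now let $\tau$ be the first $n\in J$ with $R_n>b$. Take a typical $\omega$ with $2n_1\le n_\omega\le n_2/2$. If all times are calm, Lemma 3.2 gives $\tau=(1+o(1))n_\omega$. We claim that for each fixed $\varepsilon>0$, uniformly in these $\omega$,

$$P_\omega(\text{all times in }J\text{ are calm},\ R_\tau>b+2\varepsilon)\to0. \tag{14}$$

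Given (14), the integrand of (12) with $B=\Omega_0$ is at least $(1-o(1))e^{-b}/v_{n_\omega}$ at these points. Then (13) yields (10).

*Step 3: the overshoot.* To prove (14), let $r=r(\omega)$ and $J'=[n_\omega/2,2n_\omega]$, and take $B$ from Lemma 3.2(c). Let $\sigma$ be the first $n\in J'$ with $R_n^B>b$, or $\infty$ if there is none. For $y\ge0$, put

$$\mathcal U(y)=\mathbb E_\omega\,\#\{n\in J':\ n\text{ calm},\ n<\sigma,\ R_n^B\ge b-y\}.$$

We first show that

$$\mathcal U(y)\le C(1+y)/r^2. \tag{15}$$

Condition on the data up to the first counted time $n$. Let $\Pi_n$ be the posterior on $B$ at that time, and let $\bar f=\int f_{\omega'}\,d\Pi_n(\omega')$. Nonnegativity of relative entropy, Lemma 3.2(b) and (4) give

$$\int\ell_n\,d\Pi_n\ \ge\ \log\frac{\int_Be^{\ell_n}d\Pi}{\Pi(B)}\ \ge\ \frac b2-o(b).$$

Since $n$ is calm, $\ell_n(\omega')=n\mathbb E_\omega f_{\omega'}+o(b)$ on $B$. Thus $\mu:=\int\bar fp_\omega\ge b/(4n)\ge r^2/16$. Moreover, $|\bar f|\le C_2rM$.

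Jensen's inequality and the monotonicity of $v$ give

$$R^B_{n+j}\ge R_n^B+\sum_{i=1}^j\bar f(x_{n+i}).$$

So the count is at most the time this random walk takes to exceed $y$. Lorden's inequality [13] bounds the mean overshoot of a walk with steps $X$ of positive mean by $\mathbb EX^2/\mathbb EX$. By Wald's identity, the mean passage time is then at most $y/\mu+Cr^2/\mu^2$. This proves (15).

For $n\in J'$, we also have

$$R_{n+1}^B-R_n^B\le C_2rM(x_{n+1})+\lambda/n\le Y_{n+1}:=C_3rM(x_{n+1}).$$

On the event in (14), Lemma 3.2(c) gives $\sigma=\tau$ and $R_\sigma^B>b+\varepsilon$. Hence $n=\sigma-1$ is a calm time of $J'$ with $R_n^B\ge b-Y_{n+1}$ and $Y_{n+1}>\varepsilon$. Each $Y_{n+1}$ is independent of the past. Summing over $n$, we bound the probability in (14) by

$$\mathbb E_\omega[\mathcal U(Y_1);Y_1>\varepsilon]\le\frac{C_\varepsilon}{r^2}\,\mathbb E_\omega[Y_1^2;Y_1>\varepsilon]\le C_\varepsilon'\int_{C_3rM>\varepsilon}M^2\bar p .$$

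This tends to zero because $r\to0$. □

To combine different intervals, we need the marginal likelihood to forget early observations. Let $R_{m,n}$ be the statistic $R_{n-m}$ computed from $x_{m+1},\dots,x_n$.

**Lemma 3.4.** *Almost surely, $\max\{|R_{m,n}-R_n|:m\le n/(\log_2n)^4\}\to0$.*

*Proof.* Put $L=\log_2n$. By (5) and Lemma 2.2(b),(c), the region $nK>L^2$ contributes a fraction $O(L^\lambda e^{-L^2/8})$ of each of $\int e^{\ell_n}d\Pi$ and $\int e^{\ell_n-\ell_m}d\Pi$. On the complementary region, (5) at time $\lceil n/L^4\rceil$ gives

$$|\ell_m|\le mK+\sqrt{2K}\,\|G_m\|_\infty=O(L^{-1/2}).$$

Finally, $v_{n-m}/v_n\to1$. □

**Theorem 3.5.** *Let the model be of class (F) or (W), and let $R_N$ be the error in (2).*

(i) *For every positive nondecreasing sequence $b_N$, the probability that $R_N>b_N$ infinitely often is $0$ or $1$ according as $\sum_Nb_N^\lambda e^{-b_N}/N$ converges or diverges.*

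(ii) *For every real $x$,*

$$Q\Big(\max_{2\le n\le N}R_n\le\log_2N+\lambda\log_3N+x\Big)\to\exp(-\lambda e^{-x}).$$

(iii) *Almost surely, $R_N\ge-\lambda\log_3N-O(1)$ and*

$$\limsup_{N\to\infty}\frac{R_N-\log_2N}{\log_3N}=\lambda+1 .$$

*Proof.* (i) Put $\gamma(b)=b^\lambda e^{-b}$. Suppose first that $\frac12\log_2n\le b_n\le2\log_2n$ for large $n$. Let

$$m_j=\lfloor e^{j\sqrt{\log j}}\rfloor,\qquad T_j=\log(m_{j+1}/m_j)\sim\sqrt{\log j},\qquad\beta_j=b_{m_j}\asymp\log j.$$

By monotonicity and $T_{j+1}\sim T_j$, the series converges if and only if $\sum T_j\gamma(\beta_j)$ does.

If it converges, apply (11) on $[m_j,m_{j+1}]$ at level $\beta_j-1$. For large $C_*$, the side condition eventually holds by (5). The Borel–Cantelli lemma gives $R_n\le b_n-1$ eventually.

If it diverges, consider the events

$$\{R_{m_j,n}>\beta_{j+1}+1\text{ for some }n\in[(2\log j)^4m_j,\ m_{j+1}]\}.$$

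They involve disjoint sets of observations. By (10), their probabilities are at least $cT_j\gamma(\beta_{j+1})$. So infinitely many occur, and Lemma 3.4 gives $R_n>b_n+\frac12$ infinitely often.

For a general sequence, note that convergence of the series forces $b_N\to\infty$ and $\gamma(b_N)\log N=O(1)$. It therefore forces $b_N\ge\log_2N$ eventually. Let $b_n'$ be the point of $[\frac12\log_2n,2\log_2n]$ nearest to $b_n$. The series for $2\log_2n$ converges, so this observation shows that the series for $b$ and $b'$ converge together.

In the convergent case, $b_n'\le b_n$ eventually, and we are done. In the divergent case, $b_n'<R_n<2\log_2n$ infinitely often, and $b_n\le b_n'$ at those times.

(ii) Let $b=\log_2N+\lambda\log_3N+x$, so that $\gamma(b)\log N\to e^{-x}$. Put $T=\sqrt b$ and $m_j=\lfloor\exp(\sqrt{\log N}+jT)\rfloor$ for $j\ge0$. By (i), $\max_{n\le m_0}R_n\le(\frac12+o(1))b$ almost surely.

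There are $(1+o(1))(\log N)/T$ indices $j$ with $m_{j+1}\le N$. By (5) and (11), the probability of a crossing in one of the gaps $[m_j,b^4m_j]$, or in the last incomplete interval, is

$$O\big((\log b)/T\big)+O\big(T/\log N\big)+o(1)=o(1).$$

It remains to treat the intervals $J_j=[b^4m_j,m_{j+1}]$. Fix $\varepsilon>0$. For the sample $x_{m_j+1},x_{m_j+2},\dots$ and the interval $J_j-m_j$, let $F_j^+$ be the event in (10) at level $b+\varepsilon$. Let $F_j^-$ be the event in (11) at level $b-\varepsilon$, with $C_*$ large. By (5) and Lemma 3.4, outside an event of probability $o(1)$,

$$\bigcup_jF_j^+\ \subset\ \Big\{R_n>b\text{ for some }n\in\bigcup_jJ_j\Big\}\ \subset\ \bigcup_jF_j^- .$$

Each of the two families consists of independent events. By Proposition 3.3, the probability of no crossing lies between $\exp(-\lambda e^{-x+\varepsilon})-o(1)$ and $\exp(-\lambda e^{-x-\varepsilon})+o(1)$. Let $\varepsilon\to0$.

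(iii) The lower bound is (7). For $b_N=\log_2N+c\log_3N$, the series in (i) converges exactly when $c>\lambda+1$. □

## 4 Maximum Likelihood and Dominant Directions

In this section, we center at $L_0$, as in (1). Up to sign and the constant $\log A$, the error of (1) is

$$\hat R_N=R_N-\sup_\Omega\ell_N .$$

Let $\mathcal E$ be the set of limits of $a_\omega$ in $L^2(q)$ as $K(\omega)\to0$. It is a compact set of unit vectors in $\mathcal B$. In class (F), it consists of the unit vectors of the tangent cone of $u(\Omega)$ at $u_0$, in the Fisher metric.

For $e\in\mathcal E$ and $0<\delta<1$, the set

$$\Omega_{e,\delta}=\{\omega\in\Omega:\langle h_\omega,e\rangle\ge(1-\delta)\|h_\omega\|\}$$

is cut out by analytic inequalities. Call $e$ *dominant* if $\mathrm{RLCT}_{\Omega_{e,\delta}}(\|h\|^2;\varphi)=(\lambda,\theta)$ for every $\delta$. Let $\mathcal D$ be the set of dominant directions. If $e\notin\mathcal D$, then Theorem 2.1 gives, for small $\delta$,

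$$\Pi(\Omega_{e,\delta}\cap\{K\le t\})=O\big(V(t)/\log(1/t)\big). \tag{16}$$

This condition is open in $e$, so $\mathcal D$ is closed. By compactness of $\mathcal E$, the set $\mathcal D$ is nonempty. Define

$$\psi_{\mathcal D}(g)=\max_{e\in\mathcal D}\langle g,e\rangle_+^2,\qquad\psi_{\mathcal E}(g)=\max_{e\in\mathcal E}\langle g,e\rangle_+^2,\qquad\kappa=\max_{g\in\mathcal B}\big(\psi_{\mathcal E}(g)-\psi_{\mathcal D}(g)\big)\in[0,1].$$

The last maximum exists because both functions are weakly continuous on $\mathcal B$.

**Proposition 4.1.** *Almost surely, the limit points of $(R_n,\sup\ell_n)/\log_2n$ are exactly the pairs $(\psi_{\mathcal D}(g),\psi_{\mathcal E}(g))$ with $g\in\mathcal B$.*

*Proof.* Put $L=\log_2n$. By the compact law of the iterated logarithm, it suffices to compute the limit along a subsequence on which $G_n/\sqrt{2nL}\to\langle g,\cdot\rangle$. With $z=\sqrt{nK/L}$, identity (6) becomes

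$$\ell_n(\omega)/L=-z^2+2z\big(\langle g,a_\omega\rangle+o(1)\big). \tag{17}$$

The region $nK>L^2$ is negligible for both the integral and the supremum. On the rest, $a_\omega$ is within $o(1)$ of $\mathcal E$. Hence $\sup\ell_n/L\le\psi_{\mathcal E}(g)+o(1)$.

Conversely, $\sup\ell_n\ge0$. For $e\in\mathcal E$, the semianalytic set $\Omega_{e,\delta}\cap\{h\ne0\}$ has a zero of $h$ in its closure. By curve selection [1], $\|h\|$ takes all small positive values on it. If $\langle g,e\rangle>0$, we can thus choose points of $\Omega_{e,\delta}$ with $z\to\langle g,e\rangle$. Letting $\delta\to0$ in (17) gives $\sup\ell_n/L\to\psi_{\mathcal E}(g)$.

If moreover $e\in\mathcal D$, Theorem 2.1 shows that $\Omega_{e,\delta}\cap\{|z-\langle g,e\rangle|\le\delta\}$ has mass at least $c_\delta v_n$. Together with (7), this gives $\liminf R_n/L\ge\psi_{\mathcal D}(g)$.

For the upper bound, cover $\{0<nK\le L^2\}$, for large $n$, by a fixed finite family of sets $\Omega_{e,\delta_e}$. Choose $\delta_e\le\delta$, and small enough for (16) when $e\notin\mathcal D$. By (4) and (17), a dominant $e$ contributes at most

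$$CL^{2\lambda}\exp\big\{L\big(\psi_{\mathcal D}(g)+O(\sqrt\delta)+o(1)\big)\big\}$$

to $e^{R_n}$. By (16), any other $e$ contributes at most $CL^{2\lambda}(\log n)^{-1}e^{L(1+o(1))}=e^{o(L)}$. Let $\delta\to0$. □

**Theorem 4.2.** *In class (F) or (W), almost surely, the limit points of $R_N/\log_2N$ form the interval $[0,1]$, and those of $\hat R_N/\log_2N$ form $[-\kappa,0]$. Formula (1) has error $o(\log_2N)$ almost surely if and only if $\mathcal D=\mathcal E$. In class (F), its error is then almost surely $O(\log_3N)$.*

*Proof.* The two intervals follow from Proposition 4.1 and homogeneity in $g$. If $e\in\mathcal E\setminus\mathcal D$, then $\psi_{\mathcal E}(e)=1>\psi_{\mathcal D}(e)$. So $\kappa=0$ exactly when $\mathcal D=\mathcal E$.

Put $L=\log_2n$. By (4), (5) and Lemma 2.2(b), we always have $\hat R_n\le\lambda\log L+O(1)$. It remains to prove a lower bound in class (F) when $\mathcal D=\mathcal E$.

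Regard $h$ as a map to $\mathbb R^k$ with the Fisher norm, and let $\hat h$ be its value at a maximizer of $\ell_n$. By (5) and (6), $\varepsilon:=\|\hat h\|=O(\sqrt{L/n})$. On a ball of this order about $u_0$, the gradient of the log likelihood in $u$ is $O(\sqrt{nL})$. Indeed, this holds at $u_0$ by the law of the iterated logarithm, and the Hessian is $O(n)$. It therefore suffices to show

$$\Pi\{\|h-\hat h\|\le2(nL)^{-1/2}\}\ge L^{-C}v_n. \tag{18}$$

For $\varepsilon\le(nL)^{-1/2}$, this follows from (4). Otherwise, note that $\sup_{0<\|h\|\le t}\operatorname{dist}(h/\|h\|,\mathcal E)$ is a subanalytic function of $t$ tending to zero. It is thus $O(t^c)$ by Łojasiewicz's inequality [1]. So $\|\hat h-\varepsilon e\|=O(\varepsilon^{1+c})$ for some $e\in\mathcal E=\mathcal D$.

Resolve simultaneously $\|h\|^2$, the analytic factor of $\varphi$, and the inequalities defining $\Omega$. Up to a null set, $\Omega$ is covered by finitely many charts $[0,1]^d$, each injective on the open cube. In each chart, $h=w^\alpha\tilde h(w)$ with $\tilde h$ analytic and nowhere zero, and the prior is comparable to $w^\beta dw$. We have $\beta_i+1\ge2\lambda\alpha_i$, with equality for at most $\theta$ indices.

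When equality holds for $\theta$ indices, call the face where those coordinates vanish *essential*. Outside any neighborhood of the essential faces, $\{K\le t\}$ has mass $o(V(t))$. Since $e$ is dominant, it follows that $e=\tilde h(w^*)/\|\tilde h(w^*)\|$ for a point $w^*$ of an essential face, say $w_1=\dots=w_\theta=0$.

Let $\delta=L^{-2}$, and consider the points satisfying

- $\delta\le w_i\le1$ and $|w_i-w_i^*|\le2\delta$ for $i>\theta$;
- $\varepsilon^{1/(2|\alpha|)}\le w_i\le\delta$ for $2\le i\le\theta$, where $|\alpha|=\sum\alpha_i$;
- $w_1>0$ and $\varepsilon\le w^\alpha\|\tilde h(w^*)\|\le(1+\delta)\varepsilon$.

These conditions force $w_1\le\delta$ for large $n$. Hence $\|h-\varepsilon e\|=O(\delta\varepsilon)=o((nL)^{-1/2})$ at these points. Integrating first in $w_1$, we find that their mass is at least

$$c\,\delta\,\varepsilon^{2\lambda}\int\prod_{i\ge2}w_i^{\beta_i-2\lambda\alpha_i}dw_i\ \ge\ \delta^C\varepsilon^{2\lambda}(\log n)^{\theta-1},$$

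uniformly in $w^*$. This proves (18). □

## 5 Exponential Families

Consider a minimal exponential family with sufficient statistic $S(x)$. Let $u$ be an analytic map from $\Omega$ into the interior of its natural parameter space, with $u_0\in u(\Omega)$. Take for $U$ a compact neighborhood of $u(\Omega)$ in that interior. Condition (F) holds with $M_0=C(1+|S|)$, because $\bar p\le Cqe^{\varepsilon|S|}$ on a ball of radius $\varepsilon$. Theorems 3.5 and 4.2 therefore apply under our standing assumptions on the prior, wherever the empirical mean of $S$ falls.

### 5.1 Discrete Models

On a finite state space with $q>0$, condition (F) also holds with $U$ the closed probability simplex. Here $h_\omega=p_\omega/q-1$.

For example, let $k\ge2$, $q=\mathrm{Bin}(k,\frac12)$ and

$$p_\omega=(1-\omega_1)\,q+\omega_1\,\mathrm{Bin}\big(k,\tfrac{1+\omega_2}2\big),$$

with the uniform prior on $[0,1]\times[-1,1]$. Writing the $k$ trials as signs $s_i=\pm1$, we get $h_\omega=\omega_1\big(\prod_i(1+\omega_2s_i)-1\big)$. The fiber ideal is $\langle\omega_1\omega_2\rangle$, so $(\lambda,\theta)=(\frac12,2)$.

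Multiplicity two requires $\omega_2\to0$, so $\mathcal D=\{\pm e_1\}$ with $e_1=k^{-1/2}\sum s_i$. For a unit vector $e$, the maximum of $\langle g,e\rangle_+^2-\langle g,e_1\rangle^2$ over the unit ball is the sine of the angle between $e$ and $e_1$. For the direction of $h_\omega$, the squared cosine of this angle is $k\omega_2^2/((1+\omega_2^2)^k-1)$, which is least at $|\omega_2|=1$. Hence the limit points of

$$\frac{-\log Z_N+\log L_0-\frac12\log N}{\log_2N}$$

almost surely form the interval

$$\Big[-1,\ -1+\sqrt{1-k/(2^k-1)}\,\Big].$$

Formula (1) predicts only the left endpoint.

The model $p_\omega=q\,(1+\omega_1\omega_2\sum s_i/k)$ has the same fiber ideal and satisfies $\mathcal D=\mathcal E$. For it, (1) has error $O(\log_3N)$. So the fiber ideal determines the laws in Theorem 3.5, but it does not determine $\kappa$.

### 5.2 Multivariate Gaussian Models

For a model $\mathcal N(\mu(\omega),\Sigma(\omega))$ with positive definite covariances and true distribution $\mathcal N(\mu_0,\Sigma_0)$, the pair $(2\lambda,\theta)$ is the RLCT of $\langle\mu(\omega)-\mu_0,\Sigma(\omega)-\Sigma_0\rangle$. In the following examples, the data are standard normal, the priors are uniform, and $\xi_N=N^{-1/2}\sum_{i\le N}x_i$.

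For the regular model $\mathcal N(\omega,I_d)$ on a ball about the origin, $\lambda=d/2$ and

$$R_N=\tfrac12|\xi_N|^2+\log\Gamma(\tfrac d2+1)+o(1).$$

Theorem 3.5 then gives the classical integral test and Darling–Erdős theorem, with their usual constants.

Next take any model $\mathcal N(\mu(\omega),1)$ with $\mu\ge0$ that contains the truth. Then $\ell_N=-\rho^2/2+\xi_N\rho$, and $\mathcal D=\mathcal E$ is a single point. Infinitely often $\xi_N\le-\sqrt{\log_2N}$. At those times $L_0=L_q$, and (4) gives $\int e^{\ell_N}d\Pi=O(v_{N\log_2N})$. Thus $\hat R_N=R_N\le-\lambda\log_3N+O(1)$ infinitely often. Neither the lower bound in Theorem 3.5(iii) nor the order $\log_3N$ in Theorem 4.2 can be improved in general.

Finally, consider any two models of class (F) or (W) that contain $q$. By Theorem 3.5(iii), the Bayes factor $Z_N^{(1)}/Z_N^{(2)}$ tends to infinity almost surely if $\lambda_1<\lambda_2$, or if $\lambda_1=\lambda_2$ and $\theta_1\ge\theta_2+2$. A gap of one in the multiplicities gives divergence in probability, but it does not give almost sure divergence.

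To see this, compare $\mathcal N(\omega_1\omega_2,1)$ on $[0,1]^2$ with $\mathcal N(-\omega,1)$ on $[0,1]$. Their thresholds are $(\frac12,2)$ and $(\frac12,1)$, so

$$\log\big(Z_N^{(1)}/Z_N^{(2)}\big)=\log_2N+R_N^{(1)}-R_N^{(2)}+O(1).$$

By Theorem 3.5(i), $R_N^{(2)}>\log_2N+\log_3N$ infinitely often. For large $N$ this forces $\xi_N<0$, and then $R_N^{(1)}\le C$. Hence, almost surely,

$$\liminf_{N\to\infty}Z_N^{(1)}/Z_N^{(2)}=0 .$$
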